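# Collaborative Experiment Design with Unknown Design Spaces: A Sharp Factor of $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a federation must decide what data to collect without knowing what the others are able to collect. When all design spaces and costs are common knowledge, federated learning under the D-criterion is known to produce an optimal design. We determine what happens when they are private. If agents' types are independent, every equilibrium has D-efficiency at least $1/e$ relative to a planner who sees all types and controls all agents. The constant is optimal. It does not depend on the dimension, the number of agents, the costs or the geometry of the design spaces, whereas the A-, E-, V- and G-criteria can lose a factor equal to the dimension. The proof rests on a new sharp decoupling inequality for log-determinants of sums of non-commuting random matrices. We also find the exact guarantee under limited dependence, extend the result to nonlinear models and convex costs, and prove a dimension-free version for kernel and mixed-effect models.

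## 1 Introduction

The value of a data point to a collaborative study depends on what everyone else contributes. Consider hospitals that pool their measurements to fit one model. Each knows which patients it can recruit and at what cost, but has only statistical knowledge of the others. If it skips a rare patient group, that group may go unstudied. If it pays for the group, it may duplicate work done more cheaply elsewhere.

Huang, Karimireddy and Jordan [1] modeled such a collaboration as a game of linear experiment design, in which each agent cares only about the span of her own covariates. They showed that under the D-criterion, standard federated learning leads selfish agents to the globally optimal design. Their agents know one another's design spaces and costs, and their mechanisms require the principal to know them too. They list unknown design spaces as the first limitation of their theory, followed by nonlinear and mixed-effect models.

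Without that knowledge, even altruistic agents cannot reproduce the optimal design, because each weight in it depends on all the design spaces. One might expect the damage to grow with the number of agents, the dimension or the spread in data quality. Our main question is:

<p align="center"><i>How much statistical efficiency is lost when no one knows anyone else's design space?</i></p>

The principal could also question the agents before they sample. An agent may then hide experiments or inflate her cost so that others do the work. This leads to a second question:

<p align="center"><i>Can the principal recover the optimal design by asking, without paying?</i></p>

Our contributions are as follows.

- With independent types, every equilibrium of standard federated learning has D-efficiency at least $1/e$. If the agents split into $\chi$ groups with independence inside each group, the bound is $1/(e\chi)$. Both bounds are optimal (Theorem 3.1). No constant bound holds for the other standard criteria (Proposition 3.2).
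- We prove that for independent $t_1,\dots,t_K$ and arbitrary random positive semidefinite $d\times d$ matrices $Y_k$,
$$\mathbb E\log\det\sum_k Y_k\ \le\ \mathbb E\log\det\sum_k\mathbb E[Y_k\mid t_k]+d .$$
This follows from a bound on the whole spectrum of one sum relative to the other (Theorem 3.5).
- The sharp constant persists for nonlinear models and convex costs. With a Gaussian prior, the dimension can be replaced by a constant multiple of the effective dimension (Section 4).
- A prior-free mechanism without payments elicits the types and implements the optimal design. It leaves each agent at least a $1/e$ fraction of the pooled information, and this fraction is optimal (Section 5).

**Related work.** Our model is the incomplete-information version of [1], which builds on [2]. The closest model with private covariates is that of Roussillon, Gast, Loiseau and Mertikopoulos [3]. Each of their agents holds one i.i.d. covariate, and the criterion is applied to the *expected* information matrix. They mention the Bayesian alternative, which evaluates the realized matrix, and set it aside. The coordination problem studied here arises only in that alternative. Other work treats data fabrication with public costs [4], the purchase of experiments with money [5], and coordination among cooperative designers [6, 7].

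The closest question is due to Fujii [8], who compares the best strategies that depend only on one's own type with the omniscient optimum. For nonnegative monotone submodular welfare and independent types, the ratio is $1-1/e$. As in [8], we build strategies from the omniscient solution by conditioning on each agent's type. Multiplicative bounds also hold for the online allocation of divisible items [9]. For a log-determinant, however, such a bound concedes a *power* of the determinant, and so gives no constant D-efficiency. We need an additive bound on the logarithm.

We borrow several tools. The link between equilibria and concave team problems goes back to Radner [10]; see also [11]. Our inequality uses a monotonicity result of Ando [12], Tropp's form of Lieb's concavity theorem [13, 14], and a normalization of the kind that defines M-estimators of scatter [15]. Splitting dependent variables into independent groups follows Janson [16]. The mechanism of Section 5 is a Groves scheme [17], paid in accuracy as in [1, 2].

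**Notations.** We write $\preceq$ for the Loewner order and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. Scalar functions, including $(x)_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues. The Moore–Penrose inverse is $M^\dagger$. All probability spaces are finite, and no bound depends on their size.

## 2 Experiment Design with Private Design Spaces

### 2.1 Agent utility

A sample at $x\in\mathbb R^d$ returns $\theta^\top x$ plus independent noise of unit variance. There are $K$ agents. Agent $k$ has a private *type* $t_k$, which determines a finite design space $\mathcal X_k\subset\mathbb R^d$ and a cost $c_k>0$ per sample. Let $V_k=\operatorname{span}\mathcal X_k$ and $r_k=\dim V_k\ge1$. The profile $t=(t_1,\dots,t_K)$ is drawn from a prior known to the agents. We assume $V_1+\dots+V_K=\mathbb R^d$ for every profile in its support, so that $\theta$ is identifiable.

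A design is $w=(w_1,\dots,w_K)$ with $w_k\in\mathbb R_+^{\mathcal X_k}$. Its information matrix and cost are
$$M(w)=\sum_k\sum_{x\in\mathcal X_k}w_{k,x}\,xx^\top,\qquad C(w)=\sum_kC_k(w_k),\qquad C_k(w_k)=c_k\|w_k\|_1 .$$
Let the columns of $A_k$ and $U_k$ be orthonormal bases of $V_k$ and $V_k^\perp$. Following [1], agent $k$ values an information matrix $M$ by the D-criterion on her own subspace:
$$f_k(M)=-\log\det(A_k^\top M^\dagger A_k)\quad\text{if }V_k\subseteq\operatorname{range}M,$$
and $f_k(M)=-\infty$ otherwise. Standard federated learning gives everyone the pooled estimator, so her utility is $f_k(M(w))-C_k(w_k)$. Running it requires no knowledge of the types or the prior. Let $v_k$ be the best utility she can reach with her own data alone.

### 2.2 Strategic behavior under private information

**Definition 2.1 (Equilibrium).** A *strategy profile* $\sigma$ assigns a design $\sigma_k(t_k)\in\mathbb R_+^{\mathcal X_k}$ to each type of each agent. It is a (Bayes–Nash) *equilibrium* if every type maximizes her conditional expected utility, given the other agents' strategies.

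Define
$$\Phi_t(w)=\log\det M(w)-C(w),$$
and let $w^*(t)$ be a maximizer. We call $w^*$ the *omniscient design*. It is generally not a strategy profile, because $w_k^*$ depends on all of $t$.

**Proposition 2.2 (Equilibria maximize the expected potential).** The equilibria are exactly the strategy profiles that maximize $\mathbb E\,\Phi_t(\sigma)$. They exist, satisfy $\mathbb E\,C(\sigma)=d$, and give each type expected utility at least $v_k$.

Applied to a single type profile, this shows that $w^*(t)$ costs $d$. It is therefore D-optimal among designs of that cost, and it is the equilibrium under complete information. With equal costs this is the efficiency result of [1].

### 2.3 Quantifying efficiency

We write each criterion in its positively homogeneous form:
$$\phi_D=(\det M)^{1/d},\qquad \phi_A=1/\operatorname{tr}M^{-1},\qquad \phi_E=\lambda_{\min}(M).$$
Likewise, $\phi_V$ and $\phi_G$ are the reciprocals of the mean and the maximum of $x^\top M^{-1}x$ over the set $\bigcup_k\mathcal X_k$. Let $\phi^*(t)=\max\{\phi(M(w)):C(w)=1\}$ be the value that a fully informed planner obtains per unit of cost.

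**Definition 2.3 (Efficiency).** The efficiency of $\sigma$ is
$$\operatorname{eff}_\phi(\sigma)=\frac1{\mathbb E\,C(\sigma)}\exp\mathbb E\log\frac{\phi(M(\sigma))}{\phi^*(t)} .$$

This quantity is unchanged by rescaling $\sigma$, and for a single type profile it is the classical efficiency. By Jensen's inequality it is at most the mean of the realized classical efficiency $\phi(M)/(C\,\phi^*)$. Our lower bounds therefore apply to that mean as well.

**Definition 2.4 (Limited dependence).** The types are *$\chi$-independent* if the agents can be partitioned into $\chi$ groups such that the types within each group are mutually independent.

Independent types, which need not be identically distributed, have $\chi=1$. A dependency graph of maximum degree $\Delta$ gives $\chi\le\Delta+1$.

## 3 Efficiency of Standard Federated Learning

### 3.1 The exact guarantee

**Theorem 3.1 (Sharp efficiency bound).** Fix integers $d,\chi\ge1$.

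1. If the types are $\chi$-independent, every equilibrium $\sigma$ has the same expected cost as $w^*$ and satisfies
$$\mathbb E\log\det M(\sigma)\ \ge\ \mathbb E\log\det M(w^*)-d\log(e\chi).$$
Equivalently, $\operatorname{eff}_D(\sigma)\ge 1/(e\chi)$.
2. For every $\varepsilon>0$, there are $\chi$-independent types with equal costs for which every strategy profile has $\operatorname{eff}_D\le 1/(e\chi)+\varepsilon$.

With independent types, then, selfishness and ignorance together are no worse than discarding all but a $1/e$ fraction of an optimally designed sample. Among the standard criteria, this is special to D.

**Proposition 3.2 (Other criteria).** For every $d\ge2$ and $\varepsilon>0$, there is an instance with two agents and independent types in which every strategy profile has efficiency at most $(1+\varepsilon)/d$ for each of the A-, E-, V- and G-criteria.

**Remark 3.3 (A second reason for the D-criterion).** In [1], the other criteria fail because incentives are misaligned. Proposition 3.2 covers all strategies, so the failure here remains even when the agents cooperate.

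**Remark 3.4 (Taking turns does not help).** For $\chi=1$, part 2 of Theorem 3.1 still holds if the agents move in a fixed order and each sees the types of all her predecessors. In the worst case, selfish simultaneous play is as good as the best online planner.

### 3.2 A decoupling inequality

By Proposition 2.2, it suffices to find one good strategy profile. We let each agent collect the average of what the planner would ask of her type, $\bar\sigma_k(t_k)=\mathbb E[w_k^*\mid t_k]$. This preserves the expected cost. The next theorem bounds the information lost.

**Theorem 3.5 (Decoupling inequality).** Let $t_1,\dots,t_K$ be $\chi$-independent. Let $Y_1,\dots,Y_K\succeq0$ be arbitrary random $d\times d$ matrices on the same space, with $Y=\sum_kY_k\succ0$. Put $Z_k=\mathbb E[Y_k\mid t_k]$ and $Z=\sum_kZ_k$. Then $Z\succ0$, and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $Z^{-1}Y$ satisfy
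$$\frac1d\,\mathbb E\sum_{i=1}^d\min\{\lambda_i,s\}\ \le\ \chi\Big(1+\log\frac s\chi\Big)\qquad\text{for all }s>\chi. \tag{1}$$
Consequently,
$$\mathbb E\log\det Y\ \le\ \mathbb E\log\det Z+d\log(e\chi). \tag{2}$$

The right side of (1) equals $\mathbb E\min\{\chi/u,s\}$ for $u$ uniform on $(0,1)$. Thus a single Pareto law controls the spectrum in every dimension. The summands may have any rank and arbitrarily different scales, so $Z$ need not concentrate.

For scalars, the proof compares the sum of the $Z_k$ with their maximum. Non-commuting matrices have no maximum, since the Loewner order is not a lattice. Their sum is an upper bound, but it is too large when there are many small terms. The key step is the following substitute.

**Lemma 3.6 (A substitute for the maximum).** For any $Z_1,\dots,Z_K\succeq0$ with sum $Z$, there is a matrix $H$ such that $H\succeq I+Z_k$ for all $k$ and
$$\operatorname{tr}\big(I-H^{-1/2}ZH^{-1/2}\big)_+\ \le\ \operatorname{tr}\exp\Big(-\sum_k\log(I+Z_k)\Big).$$
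One may take $H=I+g^{-1}\big(\sum_kg(Z_k)\big)$, where $g(z)=z-\log(1+z)$.

The first property bounds $\operatorname{tr}Y_kH^{-1}$ using a matrix that depends only on $t_k$. The second bounds the shortfall of $Z$ relative to $H$ by a matrix Laplace transform, which independence controls.

## 4 Beyond the Linear Model

### 4.1 Nonlinear models and convex costs

Suppose that an experiment $x$ has Fisher information $\mathcal I(x;\theta)\succeq0$, of any rank, and put $M(w;\theta)=\sum_{k,x}w_{k,x}\mathcal I(x;\theta)$. As is usual in nonlinear design [18], we average the D-criterion over a distribution $\pi$ of parameter values, here finitely supported.

At each $\theta$, agent $k$ cares about the sum $V_k(\theta)$ of the ranges of her own information matrices. We assume that these subspaces span $\mathbb R^d$. Her benefit is the $\pi$-average of the corresponding $f_k(M(w;\theta))$.

We also allow $C_k$ to be any type-dependent, convex, lower semicontinuous function with values in $[0,\infty]$. It must be finite at some strictly positive design and grow at least linearly at infinity. This includes budgets and capacity limits.

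**Proposition 4.1 (Nonlinear models).** Let $\Phi_t(w)=\sum_\theta\pi(\theta)\log\det M(w;\theta)-C(w)$. Equilibria exist, and for $\chi$-independent types each of them satisfies
$$\mathbb E\,\Phi_t(\sigma)\ \ge\ \mathbb E\max_w\Phi_t(w)-d\log(e\chi).$$

### 4.2 Kernel and mixed-effect models

Return to linear responses and costs, and give $\theta$ a Gaussian prior with precision $B\succ0$. Agent $k$ now has benefit $f_k(B+M(w))$, and the spanning assumption is unnecessary. Let
$$\Phi_t^B(w)=\log\det(I+B^{-1}M(w))-C(w).$$
For Gaussian noise, the first term is twice the Shannon information gained about $\theta$.

This setting covers Gaussian process regression. It also covers linear mixed models, with $\theta$ listing both the fixed and the random effects. In both cases $d$ can be so large that a loss of $d$ says nothing. The relevant size is the effective dimension
$$d_{\rm eff}=\mathbb E\operatorname{tr}M^*(B+M^*)^{-1},$$
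where $M^*$ is the information matrix of a maximizer of $\Phi^B_t$.

**Theorem 4.2 (Dimension-free bound).** Let the types be independent. For any random $Y_k\succeq0$, with $Y=\sum_kY_k$ and $Z=\sum_k\mathbb E[Y_k\mid t_k]$,
$$\mathbb E\log\det(B+Y)\ \le\ \mathbb E\log\det(B+38Z). \tag{3}$$
Every equilibrium satisfies
$$\mathbb E\,\Phi^B_t(\sigma)\ \ge\ \mathbb E\max_w\Phi_t^B(w)-\min\{d,\ d_{\rm eff}\log38\}.$$

## 5 Eliciting the Design Spaces

We now turn to the second question, in the model of Section 2 but with no prior on types. As in [1], the subspaces $V_k$ are public, and the principal may return to agent $k$ an estimator with information $\gamma_kM(w)$ for some $\gamma_k\le1$. Her utility is then $f_k(\gamma_kM(w))-C_k(w_k)$. The design points and costs are private.

Each agent reports a cost and a design space spanning $V_k$. The principal computes the omniscient design $w$ for the reports and asks agent $k$ to collect $w_k$. An agent who does not deliver receives nothing, and so gets utility at most $v_k$. When all deliver, the principal sets
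$$\gamma_k=\exp\frac{\Psi_k(w)-\max_{w'}\Psi_k(w')}{r_k},\qquad \Psi_k(w)=\log\det\big(U_k^\top M(w)U_k\big)-\sum_{j\ne k}C_j(w_j). \tag{4}$$
Here all costs and design spaces are the reported ones, and an empty determinant equals one.

**Proposition 5.1 (Exact efficiency by asking).** For every type profile, reporting truthfully and delivering is a Nash equilibrium of (4). It implements $w^*(t)$, gives each agent utility at least $v_k$, and has $1/e\le\gamma_k\le1$. No mechanism without payments that implements $w^*$ in this sense can guarantee $\gamma_k\ge\gamma$ for a constant $\gamma>1/e$.

**Remark 5.2 (Scope).** Like the mechanisms of [1], this one assumes that a participant uses only the estimator she is sent. Sections 3 and 4 need no such assumption, because nothing is withheld there.

## 6 Conclusions

The efficiency of federated learning under the D-criterion survives private information. With independent design spaces and costs, the worst-case loss is exactly a factor of $e$, and the principal needs to know nothing to obtain this guarantee.

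Two questions remain. The best constant in (3) lies between $e$ and $38$, where the lower bound follows from Theorem 3.1 by letting $B\to0$. We do not know its value. Also, our results concern how well effort is allocated, and total expected spending stays at $d$ however many agents join. We do not settle how closely the maximum information studied in [1] can be approached when types are private.

## A Omitted Proofs

### A.1 Proof of Proposition 2.2

If $M\succeq0$ and $U_k^\top MU_k\succ0$, then
$$f_k(M)=\log\det M-\log\det(U_k^\top MU_k). \tag{5}$$
For $M\succ0$ this is the Schur complement formula. If $M$ is singular, a nonzero null vector cannot lie in $V_k^\perp$. Hence $V_k\not\subseteq\operatorname{range}M$, and both sides are $-\infty$.

Every type can secure finite utility by sampling all her points. At an equilibrium, therefore, each $V_k$ lies in the range of $M(\sigma)$, and $M(\sigma)\succ0$ for every $t$. A maximizer of $\mathbb E\Phi_t$ also has $M(\sigma)\succ0$.

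At such a profile, $U_k^\top MU_k$ is positive definite and does not depend on agent $k$'s design. By (5), a deviation by type $t_k$ changes her expected utility and $\mathbb E[\Phi_t\mid t_k]$ by the same amount. So every maximizer is an equilibrium.

Conversely, let $\sigma$ be an equilibrium and $\sigma'$ any strategy profile of finite cost. The function $F=\mathbb E\log\det M(\cdot)$ is concave, and it is differentiable at $\sigma$. Moving $\sigma_k$ a small fraction of the way toward $\sigma_k'$ does not increase $\mathbb E\Phi_t$. By convexity of $C_k$, this gives
$$\langle\nabla_kF(\sigma),\sigma'_k-\sigma_k\rangle\le\mathbb E\,C_k(\sigma_k')-\mathbb E\,C_k(\sigma_k).$$
Summing over $k$ and using concavity yields $F(\sigma')-F(\sigma)\le\mathbb E\,C(\sigma')-\mathbb E\,C(\sigma)$. So $\sigma$ is a maximizer.

A maximizer exists because $\mathbb E\Phi_t$ is upper semicontinuous, finite somewhere, and tends to $-\infty$ at infinity. The function $a\mapsto\mathbb E\Phi_t(a\sigma)=F(\sigma)+d\log a-a\,\mathbb E\,C(\sigma)$ peaks at $a=1$, so $\mathbb E\,C(\sigma)=d$.

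Finally, $f_k$ is nondecreasing in $M$, since $x^\top M^\dagger x=\sup_u(2u^\top x-u^\top Mu)$ for $x\in\operatorname{range}M$. Each type thus gets at least $v_k$ by playing her stand-alone design. ∎

### A.2 Proof of Theorem 3.1

**Part 1.** Let $Y_k=\sum_xw^*_{k,x}xx^\top$. Since $\mathcal X_k$ and $c_k$ are determined by $t_k$, the strategy profile $\bar\sigma_k=\mathbb E[w_k^*\mid t_k]$ has information matrix $\sum_k\mathbb E[Y_k\mid t_k]$ and expected cost $d$. Proposition 2.2 and (2) give
$$\mathbb E\Phi_t(\sigma)\ge\mathbb E\Phi_t(\bar\sigma)\ge\mathbb E\Phi_t(w^*)-d\log(e\chi).$$
All three designs have expected cost $d$, which proves the first form. The second follows from $\phi_D^*(t)=(\det M(w^*))^{1/d}/d$.

**Part 2.** Fix integers $n,m\ge1$ and a number $\Lambda>1$. Take $n$ clusters of $\chi$ agents each. Cluster $j$ is *active* with probability $1/j$. It also draws a uniformly random leader and a uniform offset $\xi_j\in\{1,\dots,m\}$. All these draws are independent.

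The type of an agent $k$ in cluster $j$ is
$$t_k=\begin{cases}j(m+1)+\xi_j+\mathbf 1\{k\text{ is the leader}\}&\text{if }j\text{ is active},\\0&\text{otherwise.}\end{cases}$$
Her cost is $1$, and her design space is $\{\Lambda^{t_k/2}\mathbf e_i:i\le d\}$. Groups containing one agent from each cluster show that the types are $\chi$-independent.

Cluster 1 is always active. Let $J$ be the last active cluster and $k^*$ its leader, who has the unique highest type. Then $\phi^*_D=\Lambda^{t_{k^*}}/d$. No cluster after $j$ is active with probability $\prod_{i=j+1}^n(1-1/i)=j/n$, so $J$ is uniform on $\{1,\dots,n\}$.

Put $p_k=\mathbb P(k^*=k\mid t_k)$. An agent of cluster $j$ with $t_k-j(m+1)\in\{2,\dots,m\}$ is its leader with conditional probability $1/\chi$. Hence $p_{k^*}=J/(n\chi)$ if $\xi_J<m$, and $p_{k^*}=J/n$ otherwise. Therefore
$$\exp\mathbb E\log p_{k^*}=\frac{(n!)^{1/n}}n\,\chi^{-(1-1/m)},\qquad p_{k^*}\ge\frac1{n\chi}.$$

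Take any strategy profile, scaled so that $\mathbb E\,C=1$, and let $b_k=\|\sigma_k(t_k)\|_1$. Since $(\det M)^{1/d}\le\operatorname{tr}M/d$, we have $\phi_D(M)/\phi_D^*\le b_{k^*}+C/\Lambda$. Conditioning on $t_k$ gives
$$\mathbb E\frac{b_{k^*}}{p_{k^*}}=\sum_k\mathbb E\big[b_k\mathbf 1\{p_k>0\}\big]\le1 .$$
By Jensen's inequality, $\mathbb E\log\big[(b_{k^*}+C/\Lambda)/p_{k^*}\big]\le\log(1+n\chi/\Lambda)$. Thus
$$\operatorname{eff}_D(\sigma)\le\Big(1+\frac{n\chi}\Lambda\Big)\frac{(n!)^{1/n}}n\,\chi^{-(1-1/m)} .$$
This tends to $1/(e\chi)$ as $\Lambda\to\infty$ and then $n,m\to\infty$.

Conditioning also on the types in earlier clusters leaves $p_k$ unchanged. The same argument therefore proves Remark 3.4. ∎

### A.3 Proof of Proposition 3.2

Let $J$ be uniform on $\{1,\dots,d\}$. Agent 1 has design space $\{\mathbf e_i:i\ne J\}$ and cost $\delta^2$. Agent 2 has a single type, with the full standard basis and cost $1$. Here $\phi_G=\phi_E$ and $\phi_V=d\,\phi_A$, so it suffices to treat $\phi\in\{\phi_A,\phi_E\}$.

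The planner can spend $1-\delta$ on $\mathbf e_J$ and spread $\delta$ evenly over agent 1's points. Those points then receive weight $1/(\delta(d-1))$ each, so $\phi^*(t)\ge1-o(1)$ as $\delta\to0$.

For any strategy profile, $\phi(M)\le M_{JJ}=w_{2,\mathbf e_J}$, and $w_2$ is deterministic. By Jensen's inequality,
$$\exp\mathbb E\log\phi(M)\le\|w_2\|_1/d\le\mathbb E\,C/d .$$
Taking $\delta$ small completes the proof. ∎

### A.4 Proof of Theorem 3.5

At an outcome of probability $p>0$ we have $Z_k\succeq pY_k$, so $Z\succ0$. Fix $s>\chi$ and set $L=\chi\log(s/\chi)$.

**Step 1: normalization.** Add $n>L$ deterministic summands $Y_k=Z_k=\eta I$ to one of the groups. It suffices to prove (1) for the enlarged family, since its left side is continuous as $\eta\downarrow0$.

A deterministic congruence applied to all $Y_k$ and $Z_k$ preserves the hypotheses and the eigenvalues of $Z^{-1}Y$. By Lemma B.3, we may therefore assume
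$$\sum_kN_k=L\,I,\qquad\text{where }N_k=I-\mathbb E(I+Z_k)^{-1}. \tag{6}$$

**Step 2: the Laplace transform.** For a group $G$, put $S_G=\sum_{k\in G}\log(I+Z_k)$ and $N_G=\sum_{k\in G}N_k$. The matrices $Z_k$ with $k\in G$ are independent. Claim B.1(c) and $\log(I-N_k)\preceq-N_k$ give
$$\mathbb E\operatorname{tr}\exp(N_G-S_G)\le\operatorname{tr}\exp\sum_{k\in G}\big(N_k+\log(I-N_k)\big)\le d .$$
Let $S=\sum_GS_G\succeq0$. By (6) and convexity of the trace exponential,
$$\operatorname{tr}e^{-S}\le\operatorname{tr}e^{-S/\chi}=e^{-L/\chi}\operatorname{tr}\exp\Big(\frac1\chi\sum_G(N_G-S_G)\Big)\le\frac{e^{-L/\chi}}\chi\sum_G\operatorname{tr}\exp(N_G-S_G).$$
Hence
$$\mathbb E\operatorname{tr}e^{-S}\le d\,e^{-L/\chi}=d\chi/s. \tag{7}$$

**Step 3: the spectral bound.** At each outcome, take $H$ from Lemma 3.6 and set
$$R=Z^{-1/2}YZ^{-1/2},\qquad R_s=\min\{R,s\},\qquad T=Z^{1/2}H^{-1}Z^{1/2}.$$
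Since $0\preceq R_s\preceq R$, $R_s\preceq sI$ and $T\succeq0$,
$$\sum_i\min\{\lambda_i,s\}=\operatorname{tr}R_sT+\operatorname{tr}R_s(I-T)\le\operatorname{tr}YH^{-1}+s\operatorname{tr}(I-T)_+ .$$

For the first term, $H^{-1}\preceq(I+Z_k)^{-1}$, and the latter matrix is determined by $t_k$. By (6),
$$\mathbb E\operatorname{tr}YH^{-1}\le\sum_k\mathbb E\operatorname{tr}Y_k(I+Z_k)^{-1}=\sum_k\mathbb E\operatorname{tr}Z_k(I+Z_k)^{-1}=Ld .$$

For the second term, $T$ has the same eigenvalues as $H^{-1/2}ZH^{-1/2}$. Lemma 3.6 and (7) give $s\,\mathbb E\operatorname{tr}(I-T)_+\le d\chi$. The total is $d(L+\chi)$, which is (1).

**Step 4: integration.** For every $y>0$,
$$\log\frac y\chi\le\int_\chi^\infty\frac{\min\{y,s\}-\chi}{s^2}\,ds .$$
Indeed, the integral equals $\log(y/\chi)$ when $y\ge\chi$, and $y/\chi-1$ otherwise. Sum over the eigenvalues and apply (1):
$$\mathbb E\log\det(Z^{-1}Y)-d\log\chi\le d\int_\chi^\infty\frac{\chi\log(s/\chi)}{s^2}\,ds=d .$$
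This is (2). ∎

### A.5 Proof of Lemma 3.6

The function $g$ is an increasing bijection of $[0,\infty)$. Put
$$\Omega=g^{-1}\Big(\sum_kg(Z_k)\Big),\qquad H=I+\Omega,\qquad S=\sum_k\log(I+Z_k).$$
Since $g(\Omega)\succeq g(Z_k)$, Lemma B.2 gives $H\succeq I+Z_k$.

The equation defining $\Omega$ reads $\Omega-\log H=Z-S$. Equivalently,
$$H-Z=I+\log H-S .$$
Suppose $0\prec W\preceq H^{-1}$. Then $\log H\preceq-\log W$ by Claim B.1(a). Using Claim B.1(b) in the last step,
$$\operatorname{tr}W(H-Z)=\operatorname{tr}W(I+\log H-S)\le\operatorname{tr}W(I-\log W-S)\le\operatorname{tr}e^{-S}.$$
By continuity, $\operatorname{tr}W(H-Z)\le\operatorname{tr}e^{-S}$ whenever $0\preceq W\preceq H^{-1}$.

Take $W=H^{-1/2}PH^{-1/2}$, where $P$ projects onto the positive eigenspace of $I-H^{-1/2}ZH^{-1/2}$. Then $\operatorname{tr}W(H-Z)=\operatorname{tr}(I-H^{-1/2}ZH^{-1/2})_+$, as required. ∎

### A.6 Proof of Proposition 4.1

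Identity (5) holds at each $\theta$. The existence and characterization of equilibria in A.1 use only this identity and the assumed properties of the costs. So equilibria exist and maximize $\mathbb E\Phi_t$ over strategy profiles.

Let $w^*(t)$ maximize $\Phi_t$, and put $\bar\sigma_k=\mathbb E[w^*_k\mid t_k]$. Convexity gives $\mathbb E\,C(\bar\sigma)\le\mathbb E\,C(w^*)$. At each $\theta$ in the support of $\pi$, apply (2) with $Y_k=\sum_xw^*_{k,x}\mathcal I(x;\theta)$. Averaging over $\pi$ gives $\mathbb E\Phi_t(\bar\sigma)\ge\mathbb E\Phi_t(w^*)-d\log(e\chi)$. ∎

### A.7 Proof of Theorem 4.2

By congruence, assume $B=I$. Write $Z_k=\mathbb E[Y_k\mid t_k]$. For $X\succeq0$ and $W\succ0$, define
$$\rho(X\mid W)=\operatorname{tr}X(W+X)^{-1}=d-\operatorname{tr}W(W+X)^{-1}.$$
This is nondecreasing in $X$ and nonincreasing in $W$. It also equals $\operatorname{tr}F(I+F)^{-1}$ for $F=X^{1/2}W^{-1}X^{1/2}$. Since $u\mapsto\log\det(I+e^uX)$ is convex,
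$$\log\det(I+aX)\ge\log\det(I+X)+\rho(X\mid I)\log a\qquad(a>0). \tag{8}$$
Put $\kappa=\mathbb E\,\rho(Z\mid I)$ and fix $\beta\in(0,1)$.

**Step 1: a deterministic threshold.** Consider the map
$$Q\mapsto\beta\big[(\mathbb E(I+Z+Q)^{-1})^{-1}-I\big].$$
It is continuous and order preserving, and it sends positive semidefinite matrices to positive semidefinite matrices. Its value is at most $\beta(Q+zI)$, where $z$ is the largest value of $\|Z\|$. Its iterates from $0$ therefore increase, stay bounded, and converge to a fixed point $Q\succeq0$. This matrix satisfies
$$\mathbb E(I+Z+Q)^{-1}=\beta(\beta I+Q)^{-1}. \tag{9}$$
With $m=\operatorname{tr}Q(\beta I+Q)^{-1}$, equation (9) gives
$$\mathbb E\rho(Q\mid I+Z)=\beta m,\qquad \kappa\ge\mathbb E\rho(Z\mid I+Q)=(1-\beta)m .$$
Hence
$$\mathbb E\rho(Q\mid I+Z)\le\frac{\beta\kappa}{1-\beta}. \tag{10}$$

**Step 2: individual contributions.** The matrix $W_k=I+Q+\sum_{j\ne k}Z_j$ is independent of $t_k$. We have $W_k^{-1}\preceq(I+Q)^{-1}$, and (9) gives $\mathbb EW_k^{-1}\succeq\beta(I+Q)^{-1}$. Put
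$$F_k=Z_k^{1/2}W_k^{-1}Z_k^{1/2},\qquad \bar F_k=Z_k^{1/2}(I+Q)^{-1}Z_k^{1/2}.$$
Then $F_k\preceq\bar F_k$ and $\mathbb E[F_k\mid t_k]\succeq\beta\bar F_k$. It follows that
$$\mathbb E\rho(Z_k\mid W_k)\ge\mathbb E\operatorname{tr}F_k(I+\bar F_k)^{-1}\ge\beta\,\mathbb E\rho(Z_k\mid I+Q).$$
Since $\sum_k\rho(Z_k\mid W_k)=\rho(Z\mid I+Q)\le\rho(Z\mid I)$, we obtain
$$\sum_k\mathbb E\rho(Z_k\mid I+Q)\le\kappa/\beta. \tag{11}$$

**Step 3: proof of (3).** For $\lambda>0$,
$$\rho(\lambda Y\mid I+Z)\le\rho(Q+\lambda Y\mid I+Z)\le\rho(Q\mid I+Z)+\lambda\sum_k\operatorname{tr}Y_k(I+Q+Z_k)^{-1}.$$
In expectation, each $Y_k$ in the last sum may be replaced by $Z_k$. Apply (10) and (11) with $\beta=\sqrt\lambda/(1+\sqrt\lambda)$ to get
$$\mathbb E\rho(\lambda Y\mid I+Z)\le\kappa(2\sqrt\lambda+\lambda).$$
The left side equals $\lambda\frac{d}{d\lambda}\mathbb E\log\det(I+Z+\lambda Y)$. Divide by $\lambda$, integrate over $(0,\tfrac14]$, and use (8):
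$$\mathbb E\log\det(I+Y/4)\le\mathbb E\log\det(I+Z)+\tfrac94\kappa\le\mathbb E\log\det(I+e^{9/4}Z).$$
Applying this to the matrices $4Y_k$ proves (3), because $4e^{9/4}<38$.

**Step 4: equilibria.** The argument of A.1, applied to $B+M$, shows that equilibria maximize $\mathbb E\Phi_t^B$. Let $Y_k$ be agent $k$'s share of $M^*$, and let $\bar\sigma$ be the corresponding conditionally averaged profile. It has information matrix $Z$ and the same expected cost as the maximizer. By (3) applied to $Y_k/38$, and then (8),
$$\mathbb E\log\det(I+Z)\ge\mathbb E\log\det(I+Y/38)\ge\mathbb E\log\det(I+Y)-d_{\rm eff}\log38 .$$
The bound with $d$ follows from (2), with $I$ included as a deterministic summand. ∎

### A.8 Proof of Proposition 5.1

Suppose that the other agents report truthfully and deliver. The function $\Psi_k$ does not depend on $w_k$, so $h_k=\max\Psi_k$ does not depend on agent $k$'s report. The maximum is finite and attained, because the projections of the others' points span $V_k^\perp$.

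**Incentives.** If agent $k$ delivers, the assigned design $w$ is feasible for the true types. By (4) and (5), her utility is
$$f_k(M(w))+r_k\log\gamma_k-C_k(w_k)=\Phi_t(w)-h_k .$$
A truthful report maximizes this.

Next, let $w'$ combine her stand-alone design with a maximizer of $\Psi_k$. By (5) and monotonicity of $f_k$, we have $\Phi_t(w')\ge v_k+h_k$. Truthful participation therefore yields at least $v_k$, so failing to deliver is not profitable.

**The fraction.** Clearly $\gamma_k\le1$. The design $w=w^*(t)$ costs $d$, and first-order optimality gives $x^\top M(w)^{-1}x\le c_j$ for all $x\in\mathcal X_j$. Put $W=U_k^\top M(w)U_k$, and note that $U_kW^{-1}U_k^\top\preceq M(w)^{-1}$. For any design $w'$, with $W'=U_k^\top M(w')U_k$, concavity gives
$$\log\det W'\le\log\det W+\operatorname{tr}W^{-1}W'-(d-r_k)\le\log\det W+\sum_{j\ne k}C_j(w_j')-(d-r_k).$$
Thus $h_k\le\log\det W-d+r_k$, while $\Psi_k(w)\ge\log\det W-d$. By (4), $\gamma_k\ge1/e$.

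**Optimality.** Take $d=1$ and two agents with design space $\{1\}$ and costs $1$ and $1+\varepsilon$. The design $w^*$ assigns one sample to agent 1 and none to agent 2, so agent 1 has utility at most $-1$. If she instead reports cost $1+2\varepsilon$, agent 2 collects $1/(1+\varepsilon)$ samples and she collects none. Her utility is then at least $\log(\gamma/(1+\varepsilon))$. Truthfulness forces $\gamma\le(1+\varepsilon)/e$ for every $\varepsilon>0$. ∎

## B Supporting Lemmas

**Claim B.1 (Standard facts).** Parts (a) and (b) can be found in [19]. Part (c) is [14, Lemma 3.4], a consequence of [13].

(a) The logarithm is operator monotone on positive definite matrices. The function $X\mapsto\operatorname{tr}e^X$ is convex on symmetric matrices.

(b) (Klein's inequality.) For $W\succ0$ and symmetric $S$, we have $\operatorname{tr}W(I-\log W-S)\le\operatorname{tr}e^{-S}$.

(c) For independent random symmetric matrices $X_k$,
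$$\mathbb E\operatorname{tr}\exp\sum_kX_k\le\operatorname{tr}\exp\sum_k\log\mathbb E\,e^{X_k}.$$

The next lemma is a special case of a result of Ando [12]. We include a direct proof.

**Lemma B.2.** Let $g(z)=z-\log(1+z)$. If $X,\Omega\succeq0$ and $g(X)\preceq g(\Omega)$, then $X\preceq\Omega$.

*Proof.* Replacing $\Omega$ by $\Omega+\varepsilon I$ preserves the hypothesis, so we may assume $\Omega\succ0$. Write $g(X)=Xq(X)X$, where
$$q(X)=\int_0^1u\,(I+uX)^{-1}\,du .$$
The map $q$ reverses the Loewner order, and $a\,q(a\Omega)\succeq q(\Omega)$ for $a\ge1$.

Let $a$ be the largest eigenvalue of $\Omega^{-1}X$. Then $X\preceq a\Omega$, and $Xv=a\Omega v$ for some $v\ne0$. Put $y=\Omega v$. If $a>1$, then
$$v^\top g(X)v=a^2y^\top q(X)y\ge a^2y^\top q(a\Omega)y\ge a\,y^\top q(\Omega)y=a\,v^\top g(\Omega)v>v^\top g(\Omega)v .$$
This contradicts the hypothesis, so $a\le1$. ∎

**Lemma B.3 (Balanced coordinates).** Let $L>0$, and let $Z_k\succeq0$ be finitely many random matrices. Suppose that $n>L$ of them are deterministic and equal to $\eta I$, with $\eta>0$. Then there is a deterministic $Q\succ0$ such that
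$$\sum_k\Big(I-\mathbb E\big(I+Q^{-1/2}Z_kQ^{-1/2}\big)^{-1}\Big)=L\,I .$$

*Proof.* For $Q\succ0$, define
$$\Gamma(Q)=\frac1L\sum_k\mathbb E\big[Q-Q(Q+Z_k)^{-1}Q\big]=\frac1L\sum_k\mathbb E\big[Z_k-Z_k(Q+Z_k)^{-1}Z_k\big].$$
The first form shows that each summand is positive semidefinite. The second shows that $\Gamma$ is order preserving and bounded above by $\sum_k\mathbb EZ_k/L$. Keeping only the $n$ deterministic summands,
$$\Gamma(\delta I)\succeq\frac nL\cdot\frac{\eta}{\eta+\delta}\,\delta I\succeq\delta I$$
for small $\delta>0$. The iterates of $\Gamma$ from $\delta I$ therefore increase and converge to a fixed point $Q\succeq\delta I$. Multiplying $\Gamma(Q)=Q$ by $Q^{-1/2}$ on both sides gives the claim. ∎
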